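# Dynamics of the Projective Adaptive Resonance Theory Model with General Signal Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao and Wu proved that the differential equations of projective adaptive resonance theory (PART) carry out the PART clustering algorithm when the signal functions are step functions. They asked what happens for general signal functions. We extend their theorem to monotone signal functions, continuous apart from one jump, for competition, learning, similarity and weight gating. Besides the analogues of their threshold inequalities, the feedback function must satisfy two explicit conditions. For Lipschitz sigmoids vanishing at zero, these conditions are also necessary if the theorem is to hold for every filter gain. The theorem concerns trials with a strict leader and no weak or borderline matches. It requires small time constants, with an ordering of two of them when learning could erase the lead. As applications, we show that in part of its parameter range the step function theorem fails under arbitrarily slight smoothing. We also show that steep Hill functions with suitable thresholds support a number of clusters asymptotically proportional to their exponent, and we find the constant.**

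***Index Terms*—Adaptive resonance, data clustering, differential equations, sigmoid signal functions, winner-take-all.**

## I. Introduction

Clusters in high dimensional data are often visible in only a few coordinates, and the relevant coordinates differ from one cluster to another. Subspace methods such as CLIQUE [2] and PROCLUS [1] therefore search for clusters and their coordinates together. The PART network of Cao and Wu [3] does this within the adaptive resonance theory (ART) of Carpenter and Grossberg [5]. An input layer $F_1$ feeds a competitive layer $F_2$, and an input node signals to a cluster node only if its value resembles the template stored there.

The PART algorithm is a faithful summary of the underlying differential equations if each trial has four properties.

a) The $F_2$ node with the largest input, and no other, becomes active.

b) The selective output signals persist while that node learns.

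c) The new weights are given by explicit formulae.

d) The set of dimensions attached to a cluster can only shrink.

Cao and Wu [4, Theorem 3.2] established these properties for step signal functions. In their setting the first node to reach threshold sends its full inhibition at once, so no rival ever emits a signal. With a continuous feedback function, nodes with nearly equal inputs signal together, and their argument no longer applies. They left the case of general signal functions, including graded similarity, open [4, Section V].

The closest later work known to us is that of Wu, Zivari-Piran, Hunter and Milton [15]. It describes the dynamics of a different model, in which adaptive delays replace the similarity check. Differential equation realizations of ART1 and ART2 appear in [12] and [14].

Competitive layers have also been studied on their own. Grossberg [10] showed how the shape of the signal function determines what a shunting network stores after its input is removed, and Cohen and Grossberg [6] proved general convergence theorems. Winner-take-all behavior in other inhibitory networks is analyzed in [7], [11], and Fang, Cohen and Kincaid [8], [9] give sufficient conditions for a class motivated by transistor circuits. Kriener, Chaudhuri and Fiete [13] found that conventional networks with noisy inputs fail to choose among many alternatives. We know of no earlier answer to the question of [4].

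This paper contains the following results.

1. Theorem 3.2 proves a)–d) with all four step functions replaced by graded ones, under two conditions (C1) and (C2) on the feedback function. It applies to the admissible trials defined in Section II, under stated requirements on the time constants. Its bound on the decision time does not depend on the number of nodes. It contains the theorem of [4], except for a zero weight threshold, where that theorem is false, and for certain data lying exactly on a threshold.
2. Theorem 3.4 shows that, for sigmoids and under the standing assumptions, (C1) and (C2) are necessary when the filter gain is free.
3. Corollary 3.6 puts the criterion in closed form for ramps. Propositions 5.1 and 5.2 show that smooth feedback functions vanishing at zero support only finitely many clusters, and determine this number asymptotically for Hill functions.

Comparing ratios of activations goes back to [10], and our form (16) of the competitive equations is of the type used in [6]. The main new step is to show that the ratio of the leader to its strongest rival gains over each excursion into the regions where it may temporarily fall.

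Section II gives the model and the assumptions. Section III states the results, and Section IV proves the two theorems. Section V treats smooth signal functions and discusses the hypotheses.

## II. Dynamic Model of PART

Let $\Lambda_1=\{1,\dots,m\}$ index the $F_1$ nodes, and let $\Lambda_2=\{m+1,\dots,m+n\}$, with $n\ge2$, index the committed $F_2$ nodes. As in [4], we study one trial with constant input $(I_i)$ and no reset, and we use the normalization adopted there. The activations satisfy

$$\epsilon_1\dot x_i=-x_i+I_i,\qquad t\ge-1,\ i\in\Lambda_1,\tag{1}$$

$$\epsilon_2\dot x_j=-x_j+(1-x_j)[g(x_j)+T_j]-Cx_j\sum_{k\in\Lambda_2\setminus\{j\}}g(x_k),\qquad t\ge0,\ j\in\Lambda_2.\tag{2}$$

The filter inputs and the selective output signals are

$$T_j=D\sum_{i\in\Lambda_1}z_{ij}h_{ij},\qquad h_{ij}=h(|f_1(x_i)-z_{ji}|)\,l(z_{ij}).\tag{3}$$

For $t\ge0$, the bottom-up and top-down weights satisfy

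$$\delta\dot z_{ij}=f_2(x_j)\Big[(1-z_{ij})Lh_{ij}-z_{ij}\sum_{k\in\Lambda_1\setminus\{i\}}h_{kj}\Big],\tag{4}$$

$$\gamma\dot z_{ji}=f_2(x_j)[-z_{ji}+f_1(x_i)].\tag{5}$$

All constants are positive. We take $x_j(0)\in[0,1]$ and $z_{ij}(0)\ge0$, and the equations preserve these constraints.

A solution is a locally absolutely continuous function satisfying the equations almost everywhere. For continuous signal functions, global solutions exist by Peano's theorem and boundedness. Our assertions hold for every solution, so uniqueness is not assumed.

Fix numbers
$$0<\theta\le\eta<\xi<1,\qquad \sigma>0,\qquad 0<\zeta\le\zeta'<1,\qquad 0<T_{\min}<T_{\max}.$$
The first three standing assumptions are as follows.

**(H1)** $f_1$ is continuous and nondecreasing. The function $f_2:[0,1]\to[0,1]$ is nondecreasing, zero on $[0,\eta)$ and positive on $(\eta,1]$.

**(H2)** $g:[0,1]\to[0,\infty)$ is nondecreasing, and continuous on each of $[0,\theta)$ and $[\theta,1]$.

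**(H3)** $h:[0,\infty)\to[0,1]$ is nonincreasing, continuous on $[0,\sigma]$ and zero on $(\sigma,\infty)$, with $h(0)=1$. The function $l$ is nondecreasing, vanishes exactly on $[0,\zeta]$, and equals 1 on $(\zeta',\infty)$.

The function $g$ need not vanish below $\theta$. For $0<x\le1$, define

$$p(x,T)=\frac{(1-x)[g(x)+T]-x}{Cx},\qquad b(x,T)=p(x,T)+g(x),\qquad p_*(x,T)=\inf_{0<y\le x}p(y,T).\tag{6}$$

Thus $p(x,T)$ is the total rival signal that holds a node with input $T$ at level $x$. We omit $T$ when it is fixed, and write $x-$ for a left limit. The last standing assumption is

**(H4)**
$$p(\theta-,T_{\max})<g(\xi),\qquad p_*(\xi,T_{\min})>(n-1)g(\theta-).\tag{7}$$

When $g$ is the unit step at $\theta$, (7) holds for some $\xi>\eta$ exactly when

$$\frac{T_{\max}}{1+T_{\max}+C}<\theta<\frac{T_{\min}}{1+T_{\min}},\qquad \eta<\frac{1+T_{\min}}{2+T_{\min}}.\tag{8}$$

These are the threshold inequalities of [4].

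To state the new conditions, put

$$\theta_T=\min\{x\in[\theta,1]:p(x-,T)\le g(x)\}.\tag{9}$$

The set contains 1, and the minimum is attained by (H2). Note that $p>g$ on $[\theta,\theta_T)$. For a given $T$, the conditions are:

**(C1)** $\theta_T\le\eta$.

**(C2)** Whenever $\theta\le v<\theta_T$ and $v<u\le1$, at least one of the following holds:

$$p_*(u,T)>(n-1)g(v),\qquad p(v,T)\le g(u),\qquad b(v,T)\le b(u,T).\tag{10}$$

Think of $u$ as the level of the leader and $v$ as that of its strongest rival. The three alternatives ensure, respectively, that the leader rises, that the rival falls, and that their ratio grows.

Next we describe the trials. Since $f_1(x_i(t))$ is a monotone function of $(t+1)/\epsilon_1$, its distance from any constant is eventually monotone. Hence we can define

$$a_{ij}=l(z_{ij}(0))\lim_{t\to\infty}h(|f_1(x_i(t))-z_{ji}(0)|),\qquad T_j^0=D\sum_i z_{ij}(0)a_{ij}.\tag{11}$$

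These numbers do not depend on $\epsilon_1$. As $\epsilon_1\to0$, the expression under the limit sign converges to its limit uniformly for $t\ge0$. In particular, if $h$ is a step function, then $a_{ij}=h_{ij}(0)$ and $T_j^0=T_j(0)$ for small $\epsilon_1$.

Given $J\in\Lambda_2$, call the other $F_2$ nodes its *rivals*. Write
$$a_i=a_{iJ},\qquad d_i=|f_1(I_i)-z_{Ji}(0)|,\qquad X=\{i:a_i>0\},$$
and set

$$\hat z_i=\min\Big\{z_{iJ}(0),\ \frac{La_i}{La_i+|X|-1}\Big\}\quad(i\in X),\qquad \hat T=D\sum_{i\in X}a_i\hat z_i.\tag{12}$$

A trial is *admissible*, with leader $J$, if the following hold.

**(A1)** $0\le x_j(0)\le x_J(0)<\theta$ and $T_j^0<\min\{T_J^0,T_{\max}\}$ for all $j\ne J$.

**(A2)** $\hat z_i>\zeta'$ for all $i\in X$, and $\hat T>T_{\min}$.

**(A3)** For each $i\notin X$, either $d_i>\sigma$ or $z_{iJ}(0)<\zeta$.

## III. Main Results

We first treat the $F_2$ layer alone. Its inputs must be allowed to vary, because learning changes them.

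***Lemma 3.1:*** Assume (H2) and (H4), and let (C1) and (C2) hold for some $T\in(T_{\min},T_{\max})$. Given $\mu>0$, put

$$\nu=\frac{\mu}{g(1)+T_{\max}},\qquad t_*=\frac{\epsilon_2}{\nu}\Big(1+2\ln\frac1\theta\Big).\tag{13}$$

Consider a solution of (2) on $[0,t_1]$ with $0\le x_j(0)\le x_J(0)<\theta$ and with bounded measurable inputs such that

$$0\le T_j(t)\le T-\mu\quad(j\ne J),\qquad T_J(t)\ge T_{\min}+\mu,\tag{14}$$

$$T_J(t)\ge T+\mu\quad\text{for }t\le t_*.\tag{15}$$

Then the following hold on $[0,t_1]$, for all $j\neq J$.

a) $x_j(t)<\theta_T$.

b) $x_j(t)<\theta$ and $x_J(t)\ge\xi$ for $t\ge t_*$.

c) If $p(\theta-,T_{\max})<g(\theta)$, then (15) is needed only until $x_J$ first reaches $\theta$. In this case $x_j<\theta$ throughout, and $x_J$ increases strictly until it reaches $\xi$.

*Proof:* Where $x_j>0$, equation (2) reads

$$\epsilon_2(\ln x_j)'=C\Big[p(x_j,T_j)-\sum_{k\ne j}g(x_k)\Big]=C\Big[b(x_j,T_j)-\sum_{k}g(x_k)\Big].\tag{16}$$

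Changing the input by $\mu$ changes $Cp(x,\cdot)$ and $Cb(x,\cdot)$ by $\mu(1-x)/x$. By (6),

$$\mu(1-x)/x>\nu\quad\text{whenever }p(x,T)>0.\tag{17}$$

By (7), this covers all $x\in(0,\xi]$. Note also that $x_J>0$ for $t>0$.

*Step 1) A trapping region.* If all rivals are below $\theta$ and $0<x_J\le\xi$, then (7), (14) and (16) give

$$\epsilon_2(\ln x_J)'\ge\mu(1-x_J)/x_J>\nu.\tag{18}$$

Let $W=\{x_J\ge\xi,\ x_j<\theta\text{ for all }j\ne J\}$. Once a solution is in $W$, (18) keeps $x_J\ge\xi$ as long as the rivals stay below $\theta$. Just before a rival first reached $\theta$, we would have $p(x_j,T_j)<g(\xi)\le g(x_J)$ by (7). That rival would then be decreasing, which is impossible. So $W$ is forward invariant. This step does not use (15).

*Step 2) Order and ceiling for $t\le t_*$.* The difference $y=x_J-x_j$ satisfies
$$\epsilon_2\dot y=-\lambda(t)y+(1-x_J+Cx_J)[g(x_J)-g(x_j)]+(1-x_J)(T_J-T_j),$$
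where $\lambda=1+g(x_j)+T_j+C\sum_{k\ne j}g(x_k)$ is bounded. If $y(0)=0$, then $\dot y>0$ almost everywhere near $t=0$, because $g$ is continuous below $\theta$. While $y>0$ we have $\epsilon_2\dot y\ge-\lambda y$. Hence $x_j<x_J$ for $0<t\le t_*$.

Suppose a rival reaches $\theta_T$ for the first time. Just before that time we have $x_J>\theta_T$. Also, by (9),
$$p(x_j,T_j)\le p(x_j,T-\mu)\to p(\theta_T-,T-\mu)<g(\theta_T).$$
By (16) the rival is then decreasing, a contradiction.

In view of Step 1, a) and b) follow once we show that, if $t_1\ge t_*$, the solution meets $W$ by time $t_*$. Suppose that it does not.

*Step 3) Three regimes.* While $x_J<\theta$, Step 2 and (18) give $\epsilon_2\dot x_J\ge\mu(1-\theta)>\nu\theta$. So $x_J$ first reaches $\theta$ at a time $t_0<\epsilon_2/\nu$, and does not fall below $\theta$ afterwards. On $[t_0,t_*]$, define the absolutely continuous functions
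$$u=x_J,\qquad v=\max\{\theta,\ \max_{j\ne J}x_j\},\qquad R=\ln(u/v).$$
Then $0\le R\le\ln(1/\theta)$. Whenever $v=x_j$ for a rival $j$, we have $\theta\le v<\theta_T$ and $v<u$. At almost all such times, $\dot v=\dot x_j$.

Consider the sets of times
$$E_1=\{t:p_*(u)>(n-1)g(v)\},\qquad E_2=\Big\{t:v>\theta,\ \min_{[v,u]}p<g(v)\Big\}.$$
They are disjoint and relatively open in $[t_0,t_*]$. We claim that, almost everywhere,

$$\epsilon_2(\ln u)'\ge\nu\ \text{ on }E_1,\qquad \epsilon_2(\ln v)'\le-\nu\ \text{ on }E_2,\qquad \epsilon_2R'\ge\nu\ \text{ elsewhere}.\tag{19}$$

The first inequality follows from (16) and (17), since the rivals send a total signal of at most $(n-1)g(v)<p(u)$.

For the other two, observe that (C2) gives, for $\theta\le v<\theta_T$ and $v<x\le1$,

$$p(x)\ge g(v)\ \text{ and }\ p_*(x)\le(n-1)g(v)\quad\Longrightarrow\quad b(v)\le b(x).\tag{20}$$

Indeed, the second alternative in (10), added to $g(v)\le p(x)$, yields the third.

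Now suppose that $v=x_j$ for a rival and that $\min_{[v,u]}p<g(v)$. Since $p(v)>g(v)$, there is $x\in(v,u)$ with $p(x)=g(v)$. By (20), $p(v)\le g(x)\le g(u)$. Then (16) and (17) give $\epsilon_2(\ln v)'\le-\nu$. This proves the second inequality.

Finally, let $t\notin E_1\cup E_2$. If all rivals are below $\theta$, then $\dot v=0$ and $u<\xi$, so (18) applies.

Otherwise $v=x_j$ for a rival. If $p(u)<g(v)$, then $v=\theta$ because $t\notin E_2$, and the argument just given yields $\dot v<0$. Since $\dot v=0$ almost everywhere on $\{v=\theta\}$, this happens only on a null set. So we may assume $p(u)\ge g(v)$. Then (20) gives $b(v)\le b(u)$, and
$$\epsilon_2R'=C[b(u,T_J)-b(v,T_j)]\ge\nu.$$
This proves (19).

*Step 4) Summing over excursions.* By (19), there is a first time $t_2\ge t_0$ outside $E_1$, and $t_2-t_0\le(\epsilon_2/\nu)\ln(1/\theta)$. Moreover $t_2\notin E_2$, since either $t_2=t_0$ and $v=\theta$, or $t_2$ lies in the closure of $E_1$.

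Take a component of $(E_1\cup E_2)\cap[t_2,t_*]$, with endpoints $t'<t''$. It lies in one of the two sets, and $t'$ lies in neither. Let $t\in(t',t'')$.

Suppose the component lies in $E_1$. Then $u(t)\ge u(t')$. If also $v(t)\ge v(t')$, then
$$p_*(u(t'))\ge p_*(u(t))>(n-1)g(v(t))\ge(n-1)g(v(t')),$$
which puts $t'$ in $E_1$. Hence $v(t)<v(t')$, and so $v(t'')\le v(t')$.

Suppose the component lies in $E_2$. Then $\theta<v(t)\le v(t')<\theta_T$. Choose $x\in[v(t),u(t)]$ with $p(x)<g(v(t))$. Since $p(x)<g(x)$, we have $x\ge\theta_T>v(t')$. If $u(t)\le u(t')$, this same $x$ puts $t'$ in $E_2$. Hence $u(t)>u(t')$, and so $u(t'')\ge u(t')$.

In both cases (19) gives $R(t'')-R(t')\ge\nu(t''-t')/\epsilon_2$. Sum over the components and integrate the last inequality of (19) over the remaining times. By absolute continuity,
$$R(t_*)-R(t_2)\ge\nu(t_*-t_2)/\epsilon_2>\ln(1/\theta).$$
This contradicts the bounds on $R$, and proves a) and b).

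*Step 5) Proof of c).* Step 2 applies until $x_J$ reaches $\theta$, at a time $t_0<\epsilon_2/\nu$. From then on, Step 1 with $\theta$ in place of $\xi$ keeps the rivals below $\theta$. By (18), $x_J$ increases and reaches $\xi$ before $t_*$. ∎

We now turn to the full system. Define the accumulated learning time and the dimension sets by
$$s(t)=\int_0^tf_2(x_J(\tau))\,d\tau,\qquad D_j(t)=\{i:l(z_{ij}(t))>0\}.$$

***Theorem 3.2:*** Assume (H1)–(H4), and let (C1) and (C2) hold for every $T\in(T_{\min},T_{\max})$. Fix $\gamma>0$ and an admissible trial with leader $J$. Let $\epsilon_1,\epsilon_2,\delta$ be sufficiently small, and assume one of the following:

- **(S1)** $\hat T>T_j^0$ for all $j\ne J$;
- **(S2)** $p(\theta-,T_{\max})<g(\theta)$;
- **(S3)** $\epsilon_2/\delta$ is sufficiently small.

Put $T^\sharp=\hat T$ in case (S1), and $T^\sharp=T_J^0$ otherwise. Let
$$T^-=\max\{T_{\min},\max_{j\ne J}T_j^0\},\qquad T^+=\min\{T_{\max},T^\sharp\},$$
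and define $t_*$ by (13) with $\mu=\frac13\min\{T^+-T^-,\ \hat T-T_{\min}\}$. Then every solution of (1)–(5) has the following properties.

i) For $j\ne J$, we have $x_j(t)<\eta$ and $f_2(x_j(t))=0$ for all $t\ge0$, and $x_j(t)<\theta$ for $t\ge t_*$.

ii) For $t\ge t_*$, we have $x_J(t)\ge\xi$ and $f_2(x_J(t))\ge f_2(\xi)>0$. Under (S2), the rivals never reach $\theta$, and $x_J$ crosses $\eta$ exactly once.

iii) For all $t\ge0$, we have $\{i:h_{iJ}(t)>0\}=X$, and
$$h_{iJ}(t)=h(e^{-s(t)/\gamma}d_i)+o(1)\quad(i\in X),\qquad h_{ij}(t)=a_{ij}+o(1)\quad(j\ne J).$$
If $h=1$ on $[0,\sigma]$, then $h_{ij}(t)=h_{ij}(0)$ for all $i$, $j$ and $t\ge0$.

iv) The weights of the rivals do not change. For the leader,

$$\lim_{t\to\infty}z_{Ji}(t)=f_1(I_i),\qquad \lim_{t\to\infty}z_{iJ}(t)=\begin{cases}L/(L-1+|X|),&i\in X,\\0,&i\notin X.\end{cases}\tag{21}$$

With $\alpha=1-e^{-s(1)/\gamma}$ and $a_i^+=h((1-\alpha)d_i)$,

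$$\begin{aligned}z_{Ji}(1)&=(1-\alpha)z_{Ji}(0)+\alpha f_1(I_i)+o(1),&&i\in\Lambda_1,\\ z_{iJ}(1)&=\frac{La_i^+}{(L-1)a_i^++\sum_{k\in X}a_k^+}+o(1),&&i\in X,\end{aligned}\tag{22}$$

and $z_{iJ}(1)=o(1)$ for $i\notin X$. Here $f_2(\xi)(1-t_*)\le s(1)\le1$.

v) The set $D_j(t)$ is constant for $j\ne J$. The set $D_J(t)$ is nonincreasing, and equals $X$ for $t\ge1$.

The terms $o(1)$ tend to zero as $(\epsilon_1,\delta)\to0$, uniformly in $t$, in the permitted $\epsilon_2$, and in the solution. The proof is in Section IV.

***Remark 3.3:*** To recover [4, Theorem 3.2], take step functions satisfying (8), with $0<\zeta=\zeta'<L/(L-1+m)$. Then (S2) holds and $\theta_T=\theta$, so (C1) is true and (C2) is vacuous.

The hypotheses of [4] give $\hat z_i>\zeta$ and
$$\hat T\ge\min\{T_J^0,\ DL/(L-1+m)\}\ge T_{\min}.$$
Since (8) is strict, we may lower $T_{\min}$ slightly to obtain (A2). Finally $a_i^+=1$ on $X$, and $\alpha\to1-e^{-1/\gamma}$ as $\epsilon_2\to0$. The cases left out are $\zeta=0$ (see Proposition 5.3) and the exact threshold values excluded by (A3).

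Condition (S1) says that learning cannot erase the lead. It is automatic when $h$ is a step function and the leader has learned perfectly in the sense of [4]. In that case its $r$ nonzero weights all equal $L/(L-1+r)$, so $\hat T=T_J^0$.

For graded $h$, part iii) shows that the signals to the winner generally grow, while their support stays fixed. In particular, the degree of match $\sum_ih_{iJ}$ falls by at most $o(1)$, so a winner that passes the vigilance test strictly continues to pass it.

For the converse, put $w(x)=1+(C-1)x$, which is positive on $[0,1]$. We call a nondecreasing $g$ a *sigmoid* if it is Lipschitz, $g(0)=0$, and $wg$ is convex on $[0,c]$ and concave on $[c,1]$ for some $c\in[0,1]$.

***Theorem 3.4:*** Assume (H1)–(H4), and let $g$ be a sigmoid. Suppose that (C1) or (C2) fails for some $T\in(T_{\min},T_{\max})$. Then for $D=T$ there is an admissible trial satisfying (S1), with all $x_j(0)=0$, that has the following property. Whatever the time constants, in every solution some rival either reaches $\eta$ or stays above $\theta$ for all large $t$.

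Consequently, for a sigmoid satisfying (H4), the conclusions of Theorem 3.2 hold for every $D$ and every admissible trial if and only if (C1) and (C2) hold for every $T\in(T_{\min},T_{\max})$.

***Remark 3.5:*** The usual signal functions are sigmoids for every $C>0$. Let $g$ be Lipschitz with $g(0)=0$. Suppose it is constant on either side of an interval on which $g'>0$ and $(g')^{-1/2}$ is convex, which is the classical condition of nonpositive Schwarzian derivative.

Since $w$ is affine, the sets $\{w^2g'\ge\lambda\}$ with $\lambda>0$ are intervals. So $w^2g'$ first rises and then falls. As $(wg)''=(w^2g')'/w$ in the sense of distributions, $g$ is a sigmoid. This covers ramps, Hill functions with exponent at least 1, and logistic and error functions shifted to vanish at zero.

The conditions are conveniently checked with the identity

$$Cx^2\,\partial_xb(x,T)=q(x)-T,\qquad q(x)=xw(x)g'(x)-g(x).\tag{23}$$

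***Corollary 3.6:*** Let $C\ge1$, assume (8), and let
$$g(x)=\min\{1,(x-\theta)^+/\omega\},\qquad 0<\omega\le\eta-\theta.$$
Then (H4) holds for $\xi$ slightly above $\eta$. Under (H1) and (H3), the conclusions of Theorem 3.2 hold for every $n$, every $D$ and every admissible trial if and only if

$$\max_{\theta\le x\le\theta+\omega}\Big[(1-x)\Big(T_{\max}+\frac{x-\theta}{\omega}\Big)-(1+C)x\Big]\le0\quad\text{and}\quad \omega T_{\max}\le\theta+(C-1)\theta^2.\tag{24}$$

*Proof:* On $[\theta,\theta+\omega]$, the function $Cxp(x,T_{\min})$ is concave and, by (8), positive at both ends. Outside this interval $g$ agrees with the step function. This gives (H4). By Theorems 3.2 and 3.4, it remains to compare (24) with (C1) and (C2).

The first inequality in (24) says that $p(\cdot,T_{\max})\le1$ on $[\theta,\theta+\omega]$. It gives $\theta_T\le\theta+\omega\le\eta$, and it gives the second alternative in (10) when $u\ge\theta+\omega$. On the ramp, $q(x)=[\theta+(C-1)x^2]/\omega$. So the second inequality in (24) gives the third alternative when $u\le\theta+\omega$.

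Conversely, suppose the first inequality fails. Then $p(v,T)>1$ for some $v\in[\theta,\theta+\omega]$ and some $T$ slightly below $T_{\max}$. The function $Cx(p-g)$ is concave on $[\theta,v]$ and positive at both ends, so $v<\theta_T$. All three alternatives in (10) fail at $u=1$, already for $n=2$.

Suppose the second inequality fails. For $T$ near $T_{\max}$, the function $b$ then decreases strictly just to the right of $\theta$. Take $\theta<v<u$ close to $\theta$, and then take $n$ large. Again all three alternatives fail. ∎

***Remark 3.7:*** Put
$$\theta^*=\frac{1+T_{\max}}{2+T_{\max}+C}.$$
If $\theta\ge\theta^*$, the first inequality in (24) always holds, so every sufficiently steep ramp works. An example is $T_{\min}=1/2$, $T_{\max}=2$, $C=8$, $\theta=1/4$, $\eta=1/2$ and $\omega\le1/4$.

If $\theta<\theta^*$, the first inequality fails as soon as $\theta+\omega<\theta^*$. In that part of the range (8), the step function theorem is destroyed by arbitrarily slight smoothing. The number $\theta^*$ also appears in [4, Proposition 5.2], in a sufficient condition against two simultaneously active nodes for step functions.

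## IV. Proof of Main Theorems

The weights of the leader depend on the competition only through $s(t)$. We can therefore estimate them before knowing who wins, which gives lower bounds for $T_J$. The weights of the rivals are frozen until a rival reaches $\eta$, and Lemma 3.1 shows that this never happens. For the converse, we turn a failure of (C2) into an invariant region that captures nearly tied nodes.

***Lemma 4.1:*** Assume (H1) and (H3), and fix an admissible trial. If $\epsilon_1$ and $\delta$ are sufficiently small, then the following hold for all $t\ge0$.

a) For $i\in X$, we have $z_{iJ}(t)>\zeta'$ and
$$h_{iJ}(t)=h(e^{-s(t)/\gamma}d_i)+o(1)\ge a_i-o(1)>0.$$

b) For $i\notin X$, we have $h_{iJ}(t)=0$. The weight $z_{iJ}$ is nonincreasing, and $z_{iJ}(t)\le z_{iJ}(0)e^{-Hs(t)/\delta}$, where $H=\frac12\sum_{k\in X}a_k$.

c) $T_J(t)\ge\max\{\hat T,\ T_J^0e^{-(L+m)s(t)/\delta}\}-o(1)$.

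*Proof:* Write $F_i(t)=f_1(x_i(t))$ and $\chi=\max_i|F_i(0)-f_1(I_i)|=o(1)$. By monotonicity, each $F_i$ varies by at most $\chi$ on $[0,\infty)$. Solving (5) gives

$$z_{Ji}(t)=e^{-s(t)/\gamma}z_{Ji}(0)+(1-e^{-s(t)/\gamma})\bar F_i(t),\tag{25}$$

where $\bar F_i(t)$ is a weighted mean of $F_i$ over $[0,t]$. Hence $\Delta_i(t)=|F_i(t)-z_{Ji}(t)|$ satisfies

$$\Delta_i(t)\le\max\{|F_i(t)-z_{Ji}(0)|,\chi\},\qquad |\Delta_i(t)-e^{-s(t)/\gamma}d_i|\le\chi.\tag{26}$$

Let $i\in X$. By (A2), $l(z_{iJ}(0))=1$, so the first bound in (26) gives $h(\Delta_i(t))\ge a_i-o(1)>0$. Both $\Delta_i(t)$ and $d_i$ lie in $[0,\sigma]$, where $h$ is uniformly continuous. The second bound therefore gives $h(\Delta_i(t))=h(e^{-s(t)/\gamma}d_i)+o(1)$.

Consider the open conditions
$$z_{iJ}>\zeta'\quad(i\in X),\qquad \Delta_i>\sigma\ \text{ or }\ z_{iJ}<\zeta\quad(i\notin X).$$
They hold at $t=0$. While they hold, $h_{iJ}=0$ for $i\notin X$. For $i\in X$, equation (4) becomes

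$$\delta\dot z_{iJ}=f_2(x_J)N_i\Big(\frac{Lh_{iJ}}{N_i}-z_{iJ}\Big),\qquad N_i=Lh_{iJ}+\sum_{k\in X\setminus\{i\}}h_{kJ}.\tag{27}$$

Here $Lh_{iJ}/N_i\ge La_i/(La_i+|X|-1)-o(1)$. Hence $z_{iJ}\ge\hat z_i-o(1)$, which exceeds $\zeta'$ by a fixed amount.

For $i\notin X$, equation (4) becomes $\delta\dot z_{iJ}=-f_2(x_J)z_{iJ}\sum_{k\in X}h_{kJ}$, which gives the estimates in b). If $z_{iJ}(0)<\zeta$, this inequality persists.

Otherwise $d_i>\sigma$ by (A3). By (26) there is $s_0>0$, independent of the small parameters, such that $\Delta_i>\sigma$ while $s\le s_0$. When $s\ge s_0$ and $\delta$ is small, $z_{iJ}\le z_{iJ}(0)e^{-Hs_0/\delta}<\zeta$.

Thus the open conditions have no first time of failure, and a) and b) follow. Part c) follows from the bounds on $h_{iJ}$ and $z_{iJ}$ above, together with $\delta\dot z_{iJ}\ge-(L+m)f_2(x_J)z_{iJ}$. ∎

*Proof of Theorem 3.2:*

*Step 1)* We prove i) and ii). Admissibility gives $T^-<T^+$ and $\mu>0$. With $T=(T^-+T^+)/2$, we have
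$$T_j^0<T-\mu\quad(j\ne J),\qquad T^\sharp>T+\mu,\qquad \hat T>T_{\min}+\mu.$$
Let $[0,t_1]$ be any interval such that all rivals are below $\eta$ on $[0,t_1)$. Their weights are constant there, so $T_j(t)=T_j^0+o(1)$. Together with Lemma 4.1 c), this gives (14).

Lemma 4.1 c) also supplies the required lead.

- Under (S1), $T_J\ge\hat T-o(1)>T+\mu$ at all times.
- Under (S2), $s=0$ until $x_J$ reaches $\theta$, so $T_J\ge T+\mu$ until then.
- Under (S3), $s(t)/\delta\le t_*/\delta$ is small for $t\le t_*$, so (15) holds.

Lemma 3.1 now gives $x_j(t_1)<\theta_T\le\eta$ for every rival. Hence no rival ever reaches $\eta$, and the lemma applies for all $t_1$. This proves i) and ii). From now on we take $t_*<1/2$.

*Step 2)* The weights of the rivals are constant by i). Part iii) follows from Lemma 4.1 and the uniform convergence noted after (11). If $h$ takes only the values 0 and 1, the errors vanish for small $\epsilon_1$.

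*Step 3)* We prove iv). By ii), $s(t)\ge f_2(\xi)(t-t_*)$. So (5) gives $z_{Ji}(t)\to f_1(I_i)$, and $h_{iJ}(t)\to1$ for $i\in X$. Equation (27) and Lemma 4.1 b) then give (21). They also give $z_{iJ}(1)=o(1)$ for $i\notin X$. The first line of (22) follows from (25).

On $[1-\sqrt\delta,1]$, the function $s$ varies by at most $\sqrt\delta$. Hence $h_{kJ}=a_k^++o(1)$ there for $k\in X$, and $Lh_{iJ}/N_i$ is within $o(1)$ of the quotient in (22). The relaxation rate in (27) is at least $f_2(\xi)La_i/(2\delta)$. The value of $z_{iJ}$ at time $1-\sqrt\delta$ is therefore damped by a factor tending to zero. This proves the second line of (22).

*Step 4)* By Lemma 4.1, $X\subseteq D_J(t)$ for all $t$. For $i\notin X$, the weight $z_{iJ}$ is nonincreasing and is below $\zeta$ at $t=1$. This proves v). ∎

For the converse we use a family of *test trials*. Given $1\le k\le n-1$, $T\in(T_{\min},T_{\max})$ and $T'\in(\zeta'T,T)$, take
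$$D=T,\qquad x_i(-1)=I_i,\qquad z_{ji}(0)=f_1(I_i),\qquad x_j(0)=0.$$
Let $z_{1J}(0)=1$, let $z_{1j}(0)=T'/T$ for $k$ rivals, and let all other bottom-up weights be zero.

Then $X=\{1\}$ and $\hat T=T$, so the trial is admissible and satisfies (S1). The weights of the leader are stationary. Thus, until some rival reaches $\eta$, the inputs are constant: $T$ for the leader, $T'$ for the $k$ rivals, and 0 for the rest.

***Lemma 4.2:*** Let $g$ be nondecreasing and Lipschitz, with $g(0)=0$. Suppose that $0<v_0<u_0\le1$ and
$$p(u_0,T)=kg(v_0),\qquad b(u_0,T)<b(v_0,T),\qquad p(\cdot,T)>kg\ \text{ on }(0,v_0].$$
If $T'$ is close enough to $T$, then in the solution of (2) from rest with the above constant inputs, all nodes stay below $u_0$, and the $k$ rivals eventually stay above $v_0$.

*Proof:* The constant $\epsilon_2$ only rescales time. By uniqueness, nodes with zero input stay at zero, and the $k$ rivals share one value $v$. As in Step 2 of Lemma 3.1, $v\le u=x_J$. For $t>0$,
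$$\epsilon_2\dot u=Cu[p(u,T)-kg(v)],\qquad \epsilon_2\dot v=Cv[p(v,T')-g(u)-(k-1)g(v)].$$

If $T'=T$, then $u=v$, and this common value increases past $v_0$. By continuous dependence, for $T'$ near $T$ the solution enters $Q=\{u<u_0,\ v>v_0\}$ before $u$ reaches $u_0$.

While $v\ge v_0$, the function $u$ is a subsolution of a scalar Lipschitz equation with equilibrium $u_0$. So it cannot reach $u_0$. At $v=v_0$ and $u\le u_0$, the bracket in the second equation is at least $b(v_0,T')-b(u_0,T)$, which is positive for $T'$ near $T$. Hence the solution stays in $Q$. ∎

*Proof of Theorem 3.4:* Since $g$ is continuous, (7) and (9) give $p>g$ on $(0,\theta_T)$.

Suppose that (C1) fails. Then two nodes with equal input $T$ pass $\eta$ in finite time. By continuous dependence, the rival reaches $\eta$ in the test trial with $k=1$ and $T'$ near $T$.

Now suppose that (C1) holds and (C2) fails at $(v,u)$, so that
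$$p_*(u)\le(n-1)g(v),\qquad g(u)<p(v),\qquad b(u)<b(v).$$
Increasing $v$ slightly, we may assume $v>\theta$. It suffices to meet the hypotheses of Lemma 4.2 with $v_0>\theta$. Since $p(v)>g(v)$ and $p(1)<0$, there is $U\in(v,1)$ with $p(U)=g(v)$.

*Case A:* $b(U)<b(v)$. Take $k=1$, $v_0=v$ and $u_0=U$.

*Case B:* $b(U)\ge b(v)$. Then $g(U)\ge p(v)>g(u)$, so $u<U$. The function $\phi(x)=Cx[b(x)-b(v)]$ differs from $wg$ by an affine function. It is therefore convex to the left of $c$ and concave to the right. Also
$$\phi(v)=0,\qquad \phi(u)<0\le\phi(U).$$

If $\phi(x)\ge0$ for some $x\in[c,u)$, concavity on $[x,U]$ would give $\phi(u)\ge0$. Hence $\phi<0$ on $[c',u]$, where $c'=\min\{c,u\}$, and so $c'>v$. Convexity on $(0,c']$ now gives $\phi\ge0$ on $(0,v]$ and $\phi<0$ on $(v,c']$. Since $g$ is nondecreasing, we obtain

$$b(x)\ge b(v)>b(y),\qquad p(x)\ge p(v)>p(y)\qquad(0<x\le v<y\le u).\tag{28}$$

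In particular, $p_*(u)=p(y_1)$ for some $y_1\in(v,u]$.

Consider $p(y)-(n-1)g(x)$ for $(x,y)$ in the connected set $(\theta,v]\times(v,u]$. It is nonpositive at $(v,y_1)$. It is positive near $(\theta,v)$ by (7), because $v<\theta_T\le\eta<\xi$. So it vanishes at some point $(v_0,u_0)$.

By (28), $b(u_0)<b(v_0)$, and $p(x)>p(u_0)\ge(n-1)g(x)$ for $0<x\le v_0$. Lemma 4.2 applies with $k=n-1$. ∎

## V. Discussions

A PART network recruits nodes as it learns, so the dependence on $n$ matters. The step function under (8), and the ramps of Corollary 3.6, work for every $n$. Smooth functions behave differently.

We say that the network *stalls* if, in some test trial, no $F_2$ node ever reaches $\eta$, whatever the time constants.

***Proposition 5.1:*** Let $g$ be nondecreasing and continuously differentiable on $[0,1]$, with $g(0)=0<g(\eta)$. Then, for any $C>0$, the network stalls for all sufficiently large $n$.

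*Proof:* We first show that the network stalls if, for some $T\in(T_{\min},T_{\max})$ and some $y\in(0,\eta)$,

$$q<T\ \text{ on }(0,y],\qquad p(y,T)<(n-1)g(y).\tag{29}$$

If $p(y,T)\le0$, no node can pass $y$. Otherwise choose $v_0\in(0,y)$ with $(n-1)g(v_0)=p(y,T)$. By (23), both $b$ and $p$ decrease strictly on $(0,y]$. So Lemma 4.2 applies with $k=n-1$ and $u_0=y$.

Now let $x_0<\eta$ be the largest zero of $g$. The continuous function $q$ vanishes on $[0,x_0]$. Hence (29) holds for $y$ slightly above $x_0$ and all large $n$. ∎

For Hill functions, we can locate the transition to leading order.

***Proposition 5.2:*** Let $g(x)=x^\beta/(\theta_0^\beta+x^\beta)$, where
$$\theta^*<\theta_0<\frac{T_{\min}}{1+T_{\min}},\qquad \theta_0<\eta<\xi<\frac{1+T_{\min}}{2+T_{\min}}.$$
Fix $\theta\in(\theta^*,\theta_0)$, and put
$$\kappa=\frac{[1+(C-1)\theta_0]\,[(1-\theta_0)T_{\min}-\theta_0]}{C\theta_0T_{\min}}.$$
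For fixed $\kappa'>0$ and all sufficiently large $\beta$, the following hold.

a) If $\kappa'<\kappa$ and $2\le n\le\kappa'\beta$, then (H4) holds, and (C1) and (C2) hold for all $T\in(T_{\min},T_{\max})$. Thus Theorem 3.2 applies.

b) If $\kappa'>\kappa$ and $n\ge\kappa'\beta$, the network stalls.

*Proof:* Here $o(1)$ refers to $\beta\to\infty$. We have $q=\beta wg(1-g)-g$. Put
$$p_0(T)=\frac{(1-\theta_0)T-\theta_0}{C\theta_0}.$$
The quantity $w(\theta_0)p_0(T)/T$ increases with $T$ and equals $\kappa$ at $T_{\min}$.

a) Since $\theta>\theta^*$, there is $\bar p\in(0,1)$, independent of $\beta$, with $p(x,T)\le\bar p$ for $x\ge\theta$ and $T\le T_{\max}$. As $g(\eta)\to1$, we obtain (C1) and the first inequality of (7).

Fix $x_1\in(\theta_0,T_{\min}/(1+T_{\min}))$. Using $g\ge0$ below $x_1$ and $g\to1$ above it, we see that $p_*(\xi,T_{\min})$ is bounded below by a positive constant. Since $ng(\theta)\to0$, the second inequality of (7) follows.

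Suppose that (C2) fails at $(v,u)$. Then $g(u)<p(v)\le\bar p$, so $u\le\theta_0+o(1)$. It follows that
$$(n-1)g(v)\ge p_*(u)\ge p_0(T)-o(1),$$
which forces $v\ge\theta_0-o(1)$. On $[v,u]$ we therefore have
$$\frac{p_0(T)-o(1)}{\kappa'\beta}\le g\le\bar p,\qquad q\ge\beta[w(\theta_0)-o(1)]\,g(1-g)-g.$$

The last expression is concave in $g$. At the lower end of the range of $g$ it is at least $T\kappa/\kappa'-o(1)$, and at the upper end it tends to infinity. Hence $q>T$ on $[v,u]$. By (23), $b(v)<b(u)$, a contradiction.

b) Choose $T$ slightly above $T_{\min}$, and a number $\lambda$ with $p_0(T)/\kappa'<\lambda<T/w(\theta_0)$. Define $y$ by $g(y)=\lambda/\beta$. Then $y\to\theta_0$, and
$$p(y,T)=p_0(T)+o(1)<(n-1)g(y).$$
Also $\beta g\to0$ uniformly on compact subsets of $[0,\theta_0)$, so $q\le\lambda w(\theta_0)+o(1)<T$ on $(0,y]$. Thus (29) holds. ∎

The next result explains two restrictions in Theorem 3.2.

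***Proposition 5.3:*** Suppose that $f_2(x_J(t))$ is bounded below by a positive constant for large $t$.

a) Let $h$ and $l$ be step functions, with $\zeta=0$. If $z_{iJ}(0)>0$ and $d_i>\sigma$, then $h_{iJ}(0)=0$ for small $\epsilon_1$, but $h_{iJ}(t)=1$ for all large $t$.

b) Let $l$ be the step function at $\zeta>0$. Let $m=2$, $X=\{1,2\}$, $x_i(-1)=I_i$ and $d_2=0$. If
$$\frac{La_1}{La_1+1}<\zeta<\frac{L}{L+1},$$
then $z_{1J}$ falls below $\zeta$ when $\delta$ is small.

*Proof:* a) Since $\delta\dot z_{iJ}\ge-(L+m)z_{iJ}$, the weight stays positive, so $l(z_{iJ})=1$ at all times. By (5), $|f_1(x_i)-z_{Ji}|\to0$.

b) The weight $z_{2J}$ relaxes toward values at least $L/(L+1)$, so $h_{2J}=1$ throughout. There is $s_0>0$, independent of $\delta$, such that $Lh_{1J}/(Lh_{1J}+1)$ is below $\zeta$ by a fixed amount while $s\le s_0$. In the time variable $s$, the weight $z_{1J}$ relaxes toward this quantity at rate at least $1/\delta$. ∎

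Part a) shows that the value $\zeta=0$, which [4] permits, must be excluded from the theorem there. This concerns only the differential equations, since the discrete algorithm sets the unmatched weights exactly to zero. Part b) shows that a sufficiently weak match is pruned, so the first requirement in (A2) cannot simply be dropped.

Several questions remain. Theorem 3.4 chooses the gain $D$ and is proved only for sigmoids. It also counts as a failure a rival that stays above $\theta$ without ever learning, so a weaker notion of winning may hold under weaker conditions. We have not determined whether Theorem 3.2 survives when none of (S1)–(S3) holds. As in [4], exact ties and the reset mechanism are outside the analysis.
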